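# ON THE SIZE OF *M*-PROCESSES

Claude

*Autonomous unpublished manuscript*

We study the oscillation of the *M*-process in a linear model whose dimension tends to infinity. The ψ-function has bounded variation and at least one jump, and the error density is bounded and continuous at the jumps. Under growth conditions which cover the usual shrinking neighbourhoods, the normalised oscillation is asymptotically at most $3^{1/2}=1.732\ldots$ for every design. For the intercept, designs with independent, identically distributed bounded entries give $(27/\pi)^{1/4}=1.712\ldots$, so the best design-free constant is determined to within 1.2%. The balanced one-way layout gives $1.471\ldots$, and no design with equal leverages gives less than $1.03$. A version of this lower bound holds for every design allowed by Welsh (1989). It shows that only the logarithmic factor can be removed from his equicontinuity rate for discontinuous ψ. The same constants give the largest effect that the starting value can have on a one-step *M*-estimator.

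*Key words and phrases.* Gini mean difference, large $p$ asymptotics, lower bounds, one-step *M*-estimators, spin glasses, stochastic equicontinuity.

## 1. Introduction

Consider the linear model

$$Y_j=x_j'\theta+e_j,\qquad 1\le j\le n. \tag{1.1}$$

The vectors $x_j\in\mathbb R^p$ are fixed and have first component one, the errors are independent copies of a variable $e$ with density $f$, and $p$ grows with $n$. We take $X'X=\sum x_jx_j'$ to be invertible and measure a change $t$ in the parameter by

$$|t|_X=\Big\{n^{-1}\sum (x_j't)^2\Big\}^{1/2}.$$

A contrast $a'\theta$, $a\neq0$, has weights $w_j=na'(X'X)^{-1}x_j$. By *the intercept* we mean the contrast $a=n^{-1}\sum x_j$, for which every $w_j=1$. Given a function $\psi$, the centered increment of the *M*-process in the direction $a$ is

$$Z(t)=n^{-1/2}\sum_{j=1}^n w_j\{\psi(e_j-x_j't)-\psi(e_j)-E\psi(e-x_j't)+E\psi(e)\}. \tag{1.2}$$

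Uniform bounds for $Z$ are the standard route to the asymptotic theory of estimators based on a discontinuous $\psi$. For sample quantiles, Bahadur (1966) bounded the resulting remainder, and Kiefer (1967) found its exact order and constant. Bickel (1975) treated regression with $p$ fixed. Welsh (1989, Theorem 3.1) allowed $p$ to grow. For $\psi$ with jumps, and under conditions on the design, he bounded $Z$ by

$$O_p\{(p^3/n)^{1/4}(\log n)^{1/2}\} \tag{1.3}$$

over balls of radius $B(p/n)^{1/2}$. Later work includes He and Shao (2000), Belloni, Chernozhukov, Chetverikov and Fernández-Val (2019) and Pan and Zhou (2021). He, Pan, Tan and Zhou (2023) obtained a better rate by smoothing $\psi$. For growing $p$, the published results known to us are upper bounds with unspecified constants. They leave open how large the process can be and how much its size depends on the design.

We answer both questions at the level of constants. Let $\psi$ have jumps $J_i$ at the points $c_i$, and put

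$$\gamma=\sum_iJ_i^2f(c_i),\qquad S_n=(\gamma pr)^{-1/2}\sup_{|t|_X\le r}|Z(t)|.$$

Under the conditions of Section 2, we show that for every design

$$S_n\le\{3^{1/2}+o_p(1)\}\Big(n^{-1}\sum w_j^4\Big)^{1/4}. \tag{1.4}$$

For the intercept and $r=B(p/n)^{1/2}$, the growth conditions are just $p\to\infty$ and $p(\log n)^8/n\to0$. The results in this case are as follows.

| Design | Asymptotic value of $S_n$ |
|---|---|
| any design | at most $3^{1/2}=1.732\ldots$ |
| independent, identically distributed bounded entries | $(27/\pi)^{1/4}=1.712\ldots$ |
| balanced one-way layout | $1.471\ldots$ |
| any design with equal leverages | at least $1.038\ldots$ |

Thus no choice of regressors can make the process more than 1.2% larger than a random choice does. The lower bound extends to unequal leverages and other contrasts, with an explicit factor.

The proofs pass through a Gaussian field. When such a field is rotation invariant, its maximum is the ground state energy of a spherical spin glass; see Mézard and Parisi (1991), Fyodorov and Sommers (2007) and Klimovsky (2012). We use this known connection, and the formula of Chen and Sen (2017), for the second line of the table.

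The main contributions are the first and last lines, where there is no rotation invariance. For the upper bound, direct comparison with an invariant field gives $(27/2)^{1/4}=1.916\ldots$. We improve on this by observing that the interpolation of Guerra (2003) evaluates distances only between conditionally independent, identically distributed points. Plackett's (1947) bound on the Gini mean difference applies to such pairs. The lower bound rests on an entropy form of the Brascamp–Lieb inequality.

We do not close the gap between $(27/\pi)^{1/4}$ and $3^{1/2}$. We conjecture that the smaller number is the best constant, and that the one-way layout gives the minimum among designs with equal leverages. Our lower bounds concern the process and one-step estimators with unfavourable starts. They place no restriction on a fully iterated *M*-estimator.

The conditions are collected in Section 2 and the Gaussian field is treated in Section 3. We transfer the results to the *M*-process in Section 4 and to one-step estimators in Section 5.

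## 2. Conditions

The scale is taken to be known and is absorbed into $\psi$. We require:

**(A.1)** The function $\psi$ has bounded variation, with jumps $J_i=\psi(c_i+)-\psi(c_i-)$. The density $f$ is bounded and is continuous at each $c_i$, and $\gamma>0$.

This covers regression quantiles and skipped means. Write $\psi=\psi^+-\psi^-$ with $\psi^\pm$ bounded and nondecreasing. Since $f$ is bounded,

$$E|\psi^\pm(e-y)-\psi^\pm(e-z)|^k\le C|y-z|,\qquad k=1,2, \tag{2.1}$$

for all $y,z$. Here and below, $C$ is a constant which may change from line to line. Moreover,

$$\operatorname{var}\{\psi(e-y)-\psi(e-z)\}=\{\gamma+o(1)\}|y-z|\qquad\text{as }y,z\to0. \tag{2.2}$$

This is immediate for a step function with finitely many jumps. In general, subtract the finitely many jumps larger than $\varepsilon$. Outside a countable set, the remainder varies by at most $2\varepsilon$ on every short enough interval. Its increment therefore has second moment at most $C\varepsilon|y-z|$, and (2.2) follows.

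Let $\ell_j=(n/p)x_j'(X'X)^{-1}x_j$ be the leverages, scaled to have average one. Define

$$v=\Big(n^{-1}\sum w_j^4\Big)^{1/4},\qquad v_0=\prod_{j=1}^n\big(|w_j|\ell_j^{-1/4}\big)^{\ell_j/n},\qquad \Lambda=\max_j w_j^2/v^2 .$$

The arithmetic–geometric mean inequality gives $v_0\le v$, with equality when $w_j^4$ is proportional to $\ell_j$. For the intercept, $v=\Lambda=1$ and $v_0\ge(\max_j\ell_j)^{-1/4}$. The condition on the dimension, the radius and the contrast is:

**(A.2)** $p\to\infty$, $\Lambda r\to0$ and $\Lambda p(\log n)^4/(nr)\to0$.

In Section 5 we also require:

**(A.3)** $E\psi(e-y)=-\lambda y+O(y^2)$ as $y\to0$, for some $\lambda>0$.

Since $\psi$ is bounded, the remainder in (A.3) is then at most $Cy^2$ for all $y$.

All of these quantities are unchanged by a linear reparametrisation. Unless we say otherwise, we take $X'X=nI$, so that $|t|_X$ is the Euclidean norm $|t|$. The maximum norm is written $\|t\|$.

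## 3. Bounds for the Gaussian field

Let $W_1,\ldots,W_n$ be independent two-sided standard Brownian motions, and put

$$G(t)=n^{-1/2}\sum_{j=1}^nw_jW_j(x_j't),\qquad \Gamma=E\sup_{|t|\le1}G(t).$$

Then $E\{G(t)-G(s)\}^2=D(t-s)$, where

$$D(t)=n^{-1}\sum w_j^2|x_j't|\le v^2|t|. \tag{3.1}$$

We use the Sudakov–Fernique inequality, Gaussian concentration and Dudley's bound; see Boucheron, Lugosi and Massart (2013). An $\varepsilon$-net means a maximal $\varepsilon$-separated subset. For $\varepsilon\le1$, a net of any subset of the unit ball has at most $(3/\varepsilon)^p$ points. If a centered Gaussian field $H$ has increment variances at most $|t-s|$, Dudley's bound gives

$$E\sup_{|s|,|t|\le1,\ |t-s|\le\varepsilon}|H(t)-H(s)|\le C\rho(\varepsilon)p^{1/2},\qquad \rho(\varepsilon)=\{\varepsilon\log(3/\varepsilon)\}^{1/2}. \tag{3.2}$$

The first lemma adapts Guerra's (2003) interpolation. Its hypothesis is needed only on average over independent pairs.

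**LEMMA 3.1.** *Let $T$ be a finite subset of the unit ball of $\mathbb R^p$. Let $H$ be a centered Gaussian field on $T$, and put $\Delta(t,s)=E\{H(t)-H(s)\}^2$. Suppose that, for some $\kappa>0$,*

$$E\Delta(t,\tilde t)\le\kappa\,(E|t-\tilde t|^2)^{1/2}$$

*whenever $t$ and $\tilde t$ are independent, identically distributed random elements of $T$. Then*

$$E\max_TH\le(27/2)^{1/4}(\kappa p)^{1/2}.$$

PROOF. After rescaling $T$ and $H$, we may suppose that $|t|^2\le p$ on $T$ and that $\kappa=(2p/3)^{1/2}$. The claim becomes $E\max H\le3^{1/2}p$. For every $A>0$, the hypothesis gives

$$E\{\Delta(t,\tilde t)-A|t-\tilde t|^2\}\le p/(6A). \tag{3.3}$$

Choose $1/2=A_0<A_1<\dots<A_k$. Let $b(A)=6^{1/2}A^{3/2}$ and $b_l=b(A_l)$. Put $s_0=A_0$, $m_0=0$,

$$s_l=A_l-A_{l-1},\qquad m_l=(b_l-b_{l-1})/s_l\qquad(1\le l\le k),$$

and $m_{k+1}=m_k$. The sequence $m_l$ is nondecreasing because $b$ is increasing and convex.

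Let $z_l\sim N(0,s_lI)$ for $0\le l\le k$, and let $t$ be uniform on $T$. Take these to be independent of each other and of $H$, and let $\mathcal F_l$ be generated by $H,z_0,\ldots,z_l$. For $0\le\tau\le1$, define

$$V_{k+1}=\tau^{1/2}H(t)+(1-\tau)^{1/2}\sum_{l=0}^kz_l't-\tfrac12\{b_0+(1-\tau)(b_k-b_0)\}|t|^2,$$

$$V_l=m_{l+1}^{-1}\log E\{\exp(m_{l+1}V_{l+1})\mid\mathcal F_l\},\qquad l=k,\ldots,0,$$

and $\varphi(\tau)=EV_0$. Each $V_l$ is smooth and Lipschitz in the Gaussian variables, which justifies the differentiations below.

Let $E^*$ denote expectation under the law with density

$$\prod_{l=1}^{k+1}\exp\{m_l(V_l-V_{l-1})\}.$$

For a function $g$ on $T$, write $g_l=E^*\{g(t)\mid\mathcal F_l\}$. Let $E_l^*$ denote expectation when $\tilde t$ is a conditionally independent copy of $t$, given $\mathcal F_l$, under this law.

Suppose that a standard normal variable $\zeta$ enters $V_{k+1}$ through the term $c\zeta g(t)$, and that it belongs to $z_i$, or to $H$ when $i=0$. Then $\partial V_l/\partial\zeta$ is $cg_l$ for $l\ge i$ and zero for $l<i$. Gaussian integration by parts, followed by summation by parts, yields

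$$\begin{aligned}E^*\zeta g(t)&=cE^*\Big[g(t)\Big\{m_ig_i+\sum_{l=i+1}^{k+1}m_l(g_l-g_{l-1})\Big\}\Big]\\&=c\Big[m_iE^*g(t)^2+\tfrac12\sum_{l=i}^k(m_{l+1}-m_l)E_l^*\{g(t)-g(\tilde t)\}^2\Big].\end{aligned} \tag{3.4}$$

Now $\varphi'(\tau)=E^*\partial V_{k+1}/\partial\tau$. Expand $H$ in independent standard normal variables, and apply (3.4) to these and to the standardised coordinates of each $z_i$. The terms in $E^*|t|^2$ cancel because $\sum m_is_i=b_k-b_0$. What remains is

$$\begin{aligned}\varphi'(\tau)&=\frac14\sum_{l=0}^k(m_{l+1}-m_l)E_l^*\{\Delta(t,\tilde t)-A_l|t-\tilde t|^2\}\\&\le\frac p{24}\sum_{l=0}^k\frac{m_{l+1}-m_l}{A_l},\end{aligned} \tag{3.5}$$

where (3.3) is applied conditionally on $\mathcal F_l$.

At $\tau=1$, the $z_l$ play no role, so

$$\varphi(1)\ge E\max H-pb_0/2-m_k^{-1}\log\operatorname{card}(T). \tag{3.6}$$

At $\tau=0$, we have $V_k\le|z_0+\dots+z_k|^2/(2b_k)$. For $1\le l\le k$ and $y\in\mathbb R^p$,

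$$\frac1{m_l}\log E\exp\Big\{\frac{m_l|y+z_l|^2}{2b_l}\Big\}=\frac{|y|^2}{2b_{l-1}}+\frac p{2m_l}\log\frac{b_l}{b_{l-1}}\le\frac{|y|^2+ps_l}{2b_{l-1}}.$$

Hence

$$\varphi(0)\le\frac{pA_0}{2b_0}+\frac p2\sum_{l=1}^k\frac{s_l}{b_{l-1}}. \tag{3.7}$$

Combine (3.5)–(3.7). Let the mesh of the partition tend to zero, and then let $A_k\to\infty$, so that $m_k\to\infty$. This gives

$$\begin{aligned}p^{-1}E\max H&\le\frac{b_0}2+\frac{A_0}{2b_0}+\frac12\int_{A_0}^\infty\frac{dA}{b(A)}+\frac1{24}\Big\{\frac{b'(A_0)}{A_0}+\int_{A_0}^\infty\frac{b''(A)}A\,dA\Big\}\\&=3^{1/2}\Big(\frac14+\frac16+\frac13+\frac14\Big)=3^{1/2}.\qquad\square\end{aligned}$$

The design-free bound follows, with no asymptotics involved.

**THEOREM 3.1.** *For every $n$, $p$, design and contrast, $\Gamma\le(3p)^{1/2}v$.*

PROOF. Let $V$ and $\tilde V$ be independent real variables with finite variance and common distribution function $F_V$. By the Cauchy–Schwarz inequality,

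$$E|V-\tilde V|=2\int_0^1(2u-1)\{F_V^{-1}(u)-EV\}\,du\le(2/3)^{1/2}\{E(V-\tilde V)^2\}^{1/2}.$$

This is Plackett's inequality. Apply it to each $x_j't$, and then use the Cauchy–Schwarz inequality over $j$. For independent, identically distributed $t$ and $\tilde t$, we obtain

$$ED(t-\tilde t)\le(2/3)^{1/2}v^2(E|t-\tilde t|^2)^{1/2}.$$

Lemma 3.1 now gives the bound on every finite subset of the ball, and $G$ is continuous. □

For the lower bound, we compare the maximum with the integrated risk of the maximum likelihood estimator in a Gaussian channel. This device appears in Zadik's (2026) proof of the majorizing measure theorem. Write $h$ for differential entropy. We need two published facts.

(a) If $\omega_j$ are unit vectors, $q_j>0$ and $\sum q_j\omega_j\omega_j'=I$, then $h(U)\le\sum q_jh(\omega_j'U)$ for every random vector $U$ with bounded density and bounded support [Carlen and Cordero-Erausquin (2009)].

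(b) Let $\Phi$ be a bounded random vector and $\zeta$ an independent standard normal vector. The mutual information $I(s)$ between $\Phi$ and $s\Phi+\zeta$ satisfies $I'(s)=sE|\Phi-E(\Phi\mid s\Phi+\zeta)|^2$ [Guo, Shamai and Verdú (2005)].

**THEOREM 3.2.** *Let $\Omega_p$ be the volume of the unit ball. For every $n$, $p$, design and contrast,*

$$\Gamma\ge\frac{25}{18\mathrm e}\,(p\,\Omega_p^{2/p})^{1/4}\,p^{1/2}v_0 .$$

*As $p\to\infty$, the coefficient of $p^{1/2}v_0$ tends to $c_*=25(2\pi\mathrm e)^{1/4}/(18\mathrm e)=1.038\ldots$.*

PROOF. We may suppose that $v_0>0$. Let $V$ be real with bounded support and bounded density $f_V$, and let $\tilde V$ be an independent copy. For $g\ge0$, Jensen's inequality gives

$$\int g(F_V(y))\,dy\ge E\frac{g(F_V(V))}{f_V(V)}\ge\exp\Big\{h(V)+\int_0^1\log g(u)\,du\Big\}.$$

For any constant $c$,

$$E|V-c|\ge\int\min(F_V,1-F_V),\qquad E|V-\tilde V|=2\int F_V(1-F_V).$$

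The choice $g(u)=\min(u,1-u)-\frac23u(1-u)$ has $\exp\int\log g=2/(3\mathrm e^2)$. The choice $g(u)=\min(u,1-u)$ has $\exp\int\log g=1/(2\mathrm e)>4/(3\mathrm e^2)$. A convex combination of the two resulting inequalities is

$$E|V-c|-\frac\vartheta3E|V-\tilde V|\ge(2-\vartheta)\frac2{3\mathrm e^2}\exp h(V),\qquad0\le\vartheta\le1. \tag{3.8}$$

With $\omega_j=x_j/|x_j|$, we have

$$\sum\frac{p\ell_j}n\omega_j\omega_j'=I,\qquad D(t)=p^{1/2}\sum\frac{\ell_j}n\,w_j^2\ell_j^{-1/2}|\omega_j't|.$$

Let $U$ be as in (a), with independent copy $\tilde U$. Apply (3.8) to each $\omega_j'U$, then the arithmetic–geometric mean inequality with weights $\ell_j/n$, and then (a). For every fixed $t$, this gives

$$ED(t-U)-\frac\vartheta3ED(U-\tilde U)\ge(2-\vartheta)\frac2{3\mathrm e^2}\,p^{1/2}v_0^2\exp\{h(U)/p\}. \tag{3.9}$$

Now let $T$ be a $\delta$-net of the unit ball, with nearest point map $\pi$. On $T$, write $G(t)=\zeta'\Phi(t)$ with $\zeta$ standard normal. Let $U$ be uniform on the ball and independent of $\zeta$, and put $Q_s=s\Phi(\pi U)+\zeta$. The function

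$$M(s)=\max_{t\in T}\{G(t)-G(\pi U)-\tfrac s2D(t-\pi U)\}$$

is nonnegative and piecewise linear. Its maximisers are those of $Q_s'\Phi(t)-s|\Phi(t)|^2/2$, so we can choose a maximiser $\hat t_s$ which is a function of $Q_s$. Almost everywhere, $M'(s)=-D(\hat t_s-\pi U)/2$. Therefore

$$\Gamma\ge EM(0)\ge\frac12\int_0^\infty R(s)\,ds,\qquad R(s)=ED(\hat t_s-\pi U). \tag{3.10}$$

Let $I(s)$ be the mutual information between $U$ and $Q_s$, which equals that between $\Phi(\pi U)$ and $Q_s$. Let $\tilde U$ be a conditionally independent copy of $U$ given $Q_s$. By (b),

$$I'(s)=\tfrac s2ED(\pi U-\pi\tilde U).$$

The conditional entropy of $U$ given $Q_s$ is $\log\Omega_p-I(s)$. Apply (3.9) conditionally on $Q_s$, use Jensen's inequality, and bound the effect of $\pi$ by (3.1). We find that

$$R(s)\ge\frac{2\vartheta I'(s)}{3s}+(2-\vartheta)A\exp\{-I(s)/p\}-2v^2\delta,\qquad A=\frac2{3\mathrm e^2}\,p^{1/2}v_0^2\,\Omega_p^{1/p}.$$

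Put $s_*=\{2p/(3A)\}^{1/2}$, $s=s_*y$, $\iota(y)=I(s_*y)/p$ and $\vartheta=\min(1,3y)$. For $K>1$, integration by parts shows that $\int_0^{Ks_*}R(s)\,ds$ is at least

$$As_*\Big[\int_0^{1/3}(2-3y)\mathrm e^{-\iota(y)}dy+\int_{1/3}^K\Big\{\frac{\iota(y)}{y^2}+\mathrm e^{-\iota(y)}\Big\}dy\Big]-2v^2\delta Ks_*.$$

The function $\iota$ is nonnegative and nondecreasing, and $\mathrm e^{-\iota}\ge1-\iota$. Hence the first integral is at least $\frac12-\frac12\iota(\frac13)$, and the part of the second over $[\frac13,1]$ is at least $\frac23+\frac43\iota(\frac13)$. For $y\ge1$, minimising over $\iota(y)$ bounds the integrand below by $(1+2\log y)/y^2$, whose integral over $[1,\infty)$ is $3$.

Let $\delta\to0$ and then $K\to\infty$. By (3.10), $\Gamma\ge\frac{25}{12}As_*$, which is the stated bound. Stirling's formula gives $p\,\Omega_p^{2/p}\to2\pi\mathrm e$. □

We next show that Theorem 3.1 is nearly attained.

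**THEOREM 3.3.** *Suppose that, before reparametrisation, the entries $x_{ji}$, $2\le i\le p$, are independent copies of a fixed bounded variable with mean zero and variance one. If $p\to\infty$ and $p/n\to0$, then for the intercept*

$$p^{-1/2}\Gamma\to(27/\pi)^{1/4}\quad\text{in probability}.$$

PROOF. We keep the original coordinates. The matrix $n^{-1}X'X-I$ has operator norm $O_p\{(p/n)^{1/2}\}$ [Vershynin (2012), Theorem 5.39]. By Brownian scaling, we may therefore replace $\{|t|_X\le1\}$ by the Euclidean unit ball.

Symmetrisation and contraction give

$$E\sup_{|t|\le2}\big|D(t)-E|x_1't|\big|\le C(p/n)^{1/2}.$$

For a sum of independent centered variables, the Wasserstein distance to the normal law with the same variance is at most $C$ times the sum of the third absolute moments divided by the variance [Chen, Goldstein and Shao (2011), Chapter 4]. The constant regressor contributes at most $|t_1|$ to $E|x_1't|$. Thus $E|x_1't|=(2/\pi)^{1/2}|t|+O(\|t\|)$.

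Fix $\varepsilon,\eta\in(0,1)$. It follows that, with probability tending to one,

$$\big|D(t)/|t|-(2/\pi)^{1/2}\big|\le C\eta/\varepsilon\qquad\text{whenever }\varepsilon\le|t|\le2,\ \|t\|\le2\eta. \tag{3.11}$$

We condition on a design for which this holds and $X'X\le2nI$.

For the upper bound, take an $\varepsilon$-net of the ball. Classify its points by the vector $t/\eta$, with each coordinate rounded towards zero. The labels are integer vectors with $\ell_1$-norm at most $\eta^{-2}$, so there are at most $(2p+1)^{1/\eta^2}$ classes. Within a class, (3.11) shows that Lemma 3.1 applies with $\kappa=(2/\pi)^{1/2}+C\eta/\varepsilon$. By Gaussian concentration, maximising over the classes adds $O\{\eta^{-1}(\log p)^{1/2}\}$ to the expectation. By (3.2), passing from the net to the ball adds at most $C\rho(\varepsilon)p^{1/2}$. The upper bound follows on letting $n\to\infty$, $\eta\to0$ and $\varepsilon\to0$, in that order.

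For the lower bound, let $L$ be Lévy's Brownian motion, so that $L(0)=0$ and $E\{L(t)-L(s)\}^2=|t-s|$. We claim that

$$\liminf p^{-1/2}E\max_{|t|=1}L(t)\ge(27/2)^{1/4}. \tag{3.12}$$

We use Theorem 1 of Chen and Sen (2017) in the following form. Let $P$ be a polynomial with nonnegative coefficients and $P(0)=0$. For the centered Gaussian field on the unit sphere with covariance $P(t's)$, the expected maximum divided by $p^{1/2}$ converges to

$$\min_\phi\frac12\Big\{P'(0)\phi(0)+\int_0^1\big(P''\phi+1/\phi\big)\Big\}. \tag{3.13}$$

The minimum is over positive functions $\phi(q)=\phi(0)-\int_0^q\alpha$ on $[0,1]$, where $\alpha$ is nonnegative, nondecreasing and right continuous. Chen and Sen take the linear term to be deterministic, with a coefficient vector of length $\{pP'(0)\}^{1/2}$. By rotation invariance, a Gaussian linear term changes the expected maximum by only $O(1)$.

Put $\xi(q)=2^{-1/2}\{1-(1-q)^{1/2}\}$, so that $|t-s|=2\{\xi(1)-\xi(t's)\}$ on the sphere. The Taylor coefficients of $\xi$ are nonnegative. By the Sudakov–Fernique inequality, the left side of (3.12) is at least (3.13) for every Taylor polynomial $P$ of $\xi$.

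The tangent to the convex function $\xi'$ at $q=2/3$ passes through the origin. Let $\chi$ equal this tangent on $[0,2/3]$ and equal $\xi'$ on $[2/3,1)$, so that $\chi\le\xi'$. Fix $\vartheta\in(0,1)$ and put $\chi_\vartheta(q)=\vartheta\chi(\min(q,\vartheta))$. If $P$ has large enough degree, then $P'\ge\chi_\vartheta$ on $[0,1]$, and so

$$P'(0)\phi(0)+\int P''\phi=P'(1)\phi(1)+\int P'\alpha\ge\chi_\vartheta(1)\phi(1)+\int\chi_\vartheta\alpha=\int\chi_\vartheta'\phi .$$

Thus (3.13) is at least $\int(\chi_\vartheta')^{1/2}$. As $\vartheta\to1$, this tends to

$$\tfrac23\,\xi''(\tfrac23)^{1/2}+\int_{2/3}^1\xi''(q)^{1/2}dq=(27/2)^{1/4},$$

which proves (3.12).

By rotation invariance, a maximiser of $L$ on the sphere can be taken to be uniformly distributed. It therefore lies in $\{\|t\|\le\eta\}$ with probability tending to one. The maxima over the sphere and over this part of it each have variance at most one, so their expectations differ by $O(1)$. On an $\varepsilon$-net of $\{|t|=1,\|t\|\le\eta\}$, compare $G$ with $L$ by (3.11) and the Sudakov–Fernique inequality. Together with (3.2), this gives, for small $\varepsilon$ and $\eta/\varepsilon$,

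$$p^{-1/2}\Gamma\ge\{(2/\pi)^{1/2}-C\eta/\varepsilon\}^{1/2}\{(27/2)^{1/4}-C\rho(\varepsilon)\}-o(1).$$

Let $\eta\to0$ and then $\varepsilon\to0$. □

The constant does depend on the design. Let $\varsigma^2=0.26355\ldots$ be the variance of Chernoff's distribution, the law of the maximiser of $W_1(y)-y^2$ [Groeneboom and Wellner (2001)].

**THEOREM 3.4.** *For the intercept in the one-way layout with $p$ cells of equal size,*

$$p^{-1/2}\Gamma\to4\varsigma^{3/2}=1.471\ldots\qquad\text{as }p\to\infty.$$

PROOF. Summing the Brownian motions within cells shows that

$$p^{-1/2}\Gamma=E\sup\Big\{p^{-1}\sum_{i=1}^pW_i(y_i):\sum y_i^2\le p\Big\}.$$

Let $m(\mu)=E\max_y\{W_i(y)-\mu y^2\}$, and let $\hat y_i$ be the maximiser. Brownian scaling gives $m(\mu)=m(1)\mu^{-1/3}$ and $E\hat y_i^2=\varsigma^2\mu^{-4/3}$. Since $m'(\mu)=-E\hat y_i^2$, we have $m(1)=3\varsigma^2$.

For every $\mu>0$, $p^{-1/2}\Gamma\le\mu+m(\mu)$. At $\mu=\varsigma^{3/2}$, the right side is $4\varsigma^{3/2}$. If $\mu>\varsigma^{3/2}$, the law of large numbers shows that $(\hat y_i)$ is feasible with probability tending to one, and that $p^{-1}\sum W_i(\hat y_i)\to4\varsigma^2\mu^{-1/3}$. The supremum is nonnegative, so letting $\mu\downarrow\varsigma^{3/2}$ gives the matching lower bound. □

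## 4. Stochastic equicontinuity results

Two lemmas reduce the *M*-process to the field $G$. The first is a chaining bound, whose last step uses monotonicity as in Bickel (1975) and Welsh (1989).

**LEMMA 4.1.** *Suppose that (A.1) and (A.2) hold. For each fixed $\varepsilon\in(0,1)$,*

$$E\sup_{|s|,|t|\le r,\ |t-s|\le\varepsilon r}|Z(t)-Z(s)|\le\{C\rho(\varepsilon)+o(1)\}\,v(pr)^{1/2}.$$

PROOF. We may take $v=1$ and $\psi$ nondecreasing. The summands in $Z(t)-Z(s)$ are bounded by $b=C(\Lambda/n)^{1/2}$. By (2.1) and (3.1), their total variance is at most $C|t-s|$. For $N$ pairs with $|t-s|\le\delta$, Bernstein's inequality therefore bounds the expected largest absolute increment by

$$C\{(\delta\log2N)^{1/2}+b\log2N\}.$$

Let $T_l$ be a $2^{-l}r$-net of the ball of radius $r$, with nearest point map $\pi_l$. Take $l_0=\lceil\log_2(1/\varepsilon)\rceil$ and $l_1=\lceil2\log_2n\rceil$. Join $\pi_{l_0}s$ to $\pi_{l_0}t$, and join the successive projections of each point up to level $l_1$. The expected total of the largest increments along these links is at most

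$$C\sum_{l=l_0}^{l_1}\{(2^{-l}rpl)^{1/2}+bpl\}\le C\rho(\varepsilon)(pr)^{1/2}+Cbp(\log n)^2 .$$

For the remaining links, put $\delta=2^{-l_1}r$ and

$$U_j(s)=\psi(e_j-x_j's+|x_j|\delta)-\psi(e_j-x_j's-|x_j|\delta),\qquad s\in T_{l_1}.$$

These variables are bounded and nonnegative. Since $|x_j|\le n^{1/2}$, (2.1) gives $\sum_jEU_j(s)\le C$. Bernstein's inequality then yields $E\max_s\sum_jU_j(s)\le Cpl_1$. By monotonicity,

$$|Z(t)-Z(\pi_{l_1}t)|\le b\max_s\sum_j\{U_j(s)+EU_j(s)\}.$$

Finally, $bp(\log n)^2=o\{(pr)^{1/2}\}$ by (A.2). □

The second lemma uses the smooth maximum and the interpolation employed by Chernozhukov, Chetverikov and Kato (2013).

**LEMMA 4.2.** *Let $\xi_1,\ldots,\xi_n$ be independent centered vectors in $\mathbb R^N$, with $\|\xi_j\|\le b$ and $\max_k\sum_jE\xi_{jk}^2\le\sigma^2$. Let $S=\sum\xi_j$, and let $H$ be a centered Gaussian vector with the same covariance. For $0<\beta\le1/b$,*

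$$E\big|\max_kS_k-E\max_kH_k\big|\le\beta^{-1}\log N+C\beta^2b\sigma^2+C\sigma .$$

PROOF. Put $\Psi(y)=\beta^{-1}\log\sum_k\exp(\beta y_k)$, so that $0\le\Psi(y)-\max_ky_k\le\beta^{-1}\log N$. Let $\langle\cdot\rangle_y$ be the average over $k$ with weights proportional to $\exp(\beta y_k)$. Direct differentiation gives

$$\nabla\Psi(y)[g]=\langle g\rangle_y,\qquad|\nabla^3\Psi(y)[g,u,u]|\le2\beta^2\|g\|\langle u^2\rangle_y .$$

Moving $y$ by at most $b$ in the maximum norm changes each weight by a factor of at most $\mathrm e^2$.

Take $H$ independent of the $\xi_j$, and let $\tilde\xi_j$ be further independent copies. For $y_\tau=\tau^{1/2}S+(1-\tau)^{1/2}H$, Gaussian integration by parts gives

$$\frac d{d\tau}E\Psi(y_\tau)=\frac12\sum_jE\big\{\tau^{-1/2}\nabla\Psi(y_\tau)[\xi_j]-\nabla^2\Psi(y_\tau)[\tilde\xi_j,\tilde\xi_j]\big\}.$$

Expand the $j$th term about $y_\tau-\tau^{1/2}\xi_j$, which is independent of $\xi_j$. The first-order term has mean zero, and the second-order terms cancel in expectation. The remainder is at most

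$$C\beta^2b\,E\langle\tilde\xi_j^2\rangle_{y_\tau-\tau^{1/2}\xi_j}\le C\beta^2b\,E\langle\tilde\xi_j^2\rangle_{y_\tau}.$$

The weights on the right do not depend on $j$. Summing over $j$ and integrating over $\tau$ gives $|E\Psi(S)-E\Psi(H)|\le C\beta^2b\sigma^2$. In the same way, the Efron–Stein inequality gives

$$\operatorname{var}\Psi(S)\le\sum_jE\{\Psi(S)-\Psi(S-\xi_j)\}^2\le C\sum_jE\langle\tilde\xi_j^2\rangle_S\le C\sigma^2 .\qquad\square$$

**THEOREM 4.1.** *Suppose that (A.1) and (A.2) hold. For any sequence of nonempty, nonrandom closed subsets $T$ of the unit ball,*

$$\sup_{t\in T}Z(rt)=(\gamma r)^{1/2}\Big\{E\sup_{t\in T}G(t)+o_p(vp^{1/2})\Big\}. \tag{4.1}$$

*The same holds with $-Z$ in place of $Z$.*

PROOF. Take $v=1$, fix $\delta>0$ and let $|s|,|t|\le1$. Apply (2.2) to those $j$ for which $r(|x_j't|+|x_j's|)\le\delta$. By (2.1), the remaining $j$ contribute at most

$$Cn^{-1}\sum w_j^2r^2(|x_j't|+|x_j's|)^2/\delta\le C\Lambda r^2/\delta=o(r)$$

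to each of $\operatorname{var}\{Z(rt)-Z(rs)\}$ and $\gamma rD(t-s)$. Since $\delta$ is arbitrary,

$$\operatorname{var}\{Z(rt)-Z(rs)\}=\gamma rD(t-s)+o(r), \tag{4.2}$$

uniformly in $s$ and $t$.

Let $T_\varepsilon$ be an $\varepsilon$-net of $T$. Apply Lemma 4.2 to $\{Z(rt):t\in T_\varepsilon\}$ with $b=C(\Lambda/n)^{1/2}$, $\sigma^2=Cr$ and $\beta=K(p/r)^{1/2}$, where $K$ is fixed. By (A.2), $\beta b\to0$. The error bound, divided by $(pr)^{1/2}$, is at most

$$K^{-1}\log(3/\varepsilon)+CK^2\{\Lambda p/(nr)\}^{1/2}+Cp^{-1/2}.$$

This vanishes when $n\to\infty$ and then $K\to\infty$.

Suppose that two centered Gaussian vectors in $\mathbb R^N$ have increment variances differing by at most $\eta$. Their expected maxima then differ by at most $(\eta\log N)^{1/2}$. To see this, add independent $N(0,\eta/2)$ variables to either vector and apply the Sudakov–Fernique inequality.

In view of (4.2), this proves (4.1) with $T_\varepsilon$ in place of $T$. Lemma 4.1 and (3.2) allow us to let $\varepsilon\to0$. Replacing $\psi$ by $-\psi$ gives the last assertion. □

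Taking $T$ to be the ball and applying Theorems 3.1–3.4, we obtain the main result.

**THEOREM 4.2.** *Suppose that (A.1) and (A.2) hold. For every sequence of designs,*

$$c_*v_0-o_p(v)\le S_n\le3^{1/2}v+o_p(v),\qquad c_*=1.038\ldots.$$

*For the intercept, $S_n$ converges in probability to $(27/\pi)^{1/4}$ for the designs of Theorem 3.3, and to $4\varsigma^{3/2}$ for the balanced one-way layout.*

To compare this with (1.3), assume (A.1), $p\to\infty$ and $p(\log n)^8/n\to0$. Assume also Welsh's design conditions (C.9)–(C.11). These bound the eigenvalues of $n^{-1}X'X$ above and below, and bound the $\ell_j$ and the weights of the contrast under study. His ball then lies between two of ours with radii of order $(p/n)^{1/2}$, and $v$ and $\Lambda$ are bounded. The upper bound removes the factor $(\log n)^{1/2}$ from his rate for contrasts.

For the intercept, $v_0$ is bounded away from zero. The remaining order $(p^3/n)^{1/4}$ is therefore attained by *every* such design. In his centered parametrisation the intercept is a coordinate of the *M*-process, so the lower bound applies to his maximum norm result as well.

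## 5. One-step *M*-estimators

With $\lambda$ known, the type II one-step estimator started at $\theta^*$ is

$$\tilde\theta(\theta^*)=\theta^*+\lambda^{-1}(X'X)^{-1}\sum_{j=1}^nx_j\psi(Y_j-x_j'\theta^*).$$

The error in its usual linear approximation is

$$\mathcal E(\theta^*)=\lambda n^{1/2}a'\{\tilde\theta(\theta^*)-\theta\}-n^{-1/2}\sum w_j\psi(e_j).$$

The next result gives the extreme values of this error. It also shows that an unfavourable start can be computed without knowing $\theta$.

**THEOREM 5.1.** *Suppose that (A.1)–(A.3) hold with $r=B(p/n)^{1/2}$ for a fixed $B>0$. Put $\nu_n=(\gamma B)^{1/2}(p^3/n)^{1/4}$.*

*(i) The supremum and infimum of $\mathcal E(\theta^*)$ over $|\theta^*-\theta|_X\le r$ are*

$$\pm\nu_n\{p^{-1/2}\Gamma+o_p(v)\}.$$

*(ii) Let $\theta^\circ$ be a regression equivariant estimator. Suppose that $P(|\theta^\circ-\theta|_X\le\delta r)\to1$ for some $\delta\in(0,1/2)$, and that $a'(\theta^\circ-\theta)=O_p[\{a'(X'X)^{-1}a\}^{1/2}]$. Then there is a regression equivariant estimator $\theta^*$ such that $a'\theta^*=a'\theta^\circ$, $P(|\theta^*-\theta|_X\le r)\to1$ and*

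$$\mathcal E(\theta^*)\ge\nu_n\{(1-2\delta)^{1/2}p^{-1/2}\Gamma-o_p(v)\}.$$

PROOF. Since $\sum w_jx_j=na$ and $E\psi(e)=0$,

$$\mathcal E(\theta+t)=Z(t)+n^{-1/2}\sum w_j\{E\psi(e-x_j't)+\lambda x_j't\}.$$

For $|t|\le r$, (A.3) bounds the last term by

$$Cv(\Lambda n)^{1/2}r^2=CBv(pr)^{1/2}(\Lambda r)^{1/2}=o(v\nu_n).$$

Part (i) now follows from Theorem 4.1.

For (ii), fix an $(r/n)$-net of $\{y:a'y=0,\ |y|\le(1-\delta)r\}$ and order its points. Put $\theta^*=\theta^\circ+y$, where $y$ is the first point of the net to maximise $a'\tilde\theta(\theta^\circ+y)$. This choice depends only on the residuals from $\theta^\circ$. Hence $\theta^*$ is equivariant, and it has the first two stated properties.

The component of $\theta^\circ-\theta$ along $a$ has length $O_p(n^{-1/2})=o_p(r)$. Consequently, every $t$ with $a't=0$ and $|t|\le(1-2\delta)r$ is within $o_p(r)$ of a candidate $\theta^\circ+y-\theta$, uniformly in $t$. By Lemma 4.1, Theorem 4.1 and Brownian scaling,

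$$\mathcal E(\theta^*)\ge\{(1-2\delta)\gamma r\}^{1/2}E\sup_{|t|\le1,\ a't=0}G(t)-o_p(v\nu_n).$$

Write $t=t_\perp+y_ta/|a|$ with $a't_\perp=0$. By (3.1),

$$D(t-s)\le D(t_\perp-s_\perp)+v^2|y_t-y_s|.$$

The Sudakov–Fernique inequality then shows that the expected supremum over $\{|t|\le1,\ a't=0\}$ is at least $\Gamma-vE\sup_{|y|\le1}W_1(y)\ge\Gamma-2v$. □

If the errors have mean zero and finite variance, least squares serves as $\theta^\circ$ for any given $\delta$ once $B$ is large enough.

Under the conditions of Theorem 5.1, an allowance of

$$3^{1/2}v\nu_n/(\lambda n^{1/2})$$

covers, to first order, the effect on $a'\tilde\theta$ of every start in the ball, whatever the design. No design-free allowance of this form can have a constant below $(27/\pi)^{1/4}$.

As an example, take least absolute deviations with standard normal errors, and consider the intercept in a design with equal leverages. The largest displacement is asymptotically between $1.31$ and $2.19$ times $B^{1/2}(p^3/n)^{1/4}$ standard errors. The factor is $1.86$ for the balanced one-way layout. For the random designs of Theorem 3.3 it is $2.16$.
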